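\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\opt}{\mathrm{opt}}

\title{Uniform convergence implies log-star information complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steinke and Zakynthinou asked whether the guarantees of uniform convergence can be recovered from the Conditional Mutual Information (CMI) of a learner. Hanneke and Wang recently obtained the optimal bound for evaluated CMI, which sees only the losses on a supersample. For the CMI of the output hypothesis itself, the published general bounds grow like $\log n$ in the sample size. We reduce this to $\log^* n$, for every bounded loss class that satisfies uniform convergence. Our learner fits \emph{every} training example to within any fixed tolerance of the best achievable worst-case loss. The result covers VC classes, weighted majority votes with a margin, and regression with finite fat-shattering dimensions. For a class of VC-dimension $d$ and dual VC-dimension $d^*$, it gives a consistent learner with worst-case CMI at most $\mathrm{poly}(d,d^*)\log^* n$.
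\end{abstract}

\tableofcontents

\section{Introduction}
Uniform convergence is the classical explanation of generalization. If empirical losses approach true losses simultaneously over a class, then any member that fits the training data also predicts well. This property is characterized by finite VC-dimension for binary classes, and by finite fat-shattering dimension at every scale for bounded real-valued classes \cite{ABCH}. It concerns the class alone, and says nothing about how much the chosen hypothesis reveals about the data.

\paragraph{Generalization with Mutual Information.}
A second explanation bounds the generalization error by the mutual information between the input and the output of a learner \cite{RZ,XR}. It does not subsume the first. Already for thresholds, this information must grow with the domain \cite{BMNSY,LM}.

\paragraph{Conditional Mutual Information and Related Work.}
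Steinke and Zakynthinou \cite{SZ} removed this obstacle by conditioning on a supersample. They proved that a class of VC-dimension $d$ has an empirical risk minimizer with CMI $O(d\log n)$, and asked whether $O(d)$ is possible \cite{SZopen}. In the realizable case it is impossible for proper learners \cite{HDMR}, which leaves the improper question. Hanneke and Wang \cite{HW} achieved $O(d)$ for the weaker evaluated CMI. Their analysis does not control what the hypothesis reveals through its values outside the supersample, and they leave CMI itself open.

The other general route is sample compression. A scheme of size $k$ has CMI $O(k\log n)$ \cite{SZ}, and schemes of bounded size exist for VC classes \cite{MY,Cai} and for real-valued classes \cite{HKS}. A \emph{stable} scheme has CMI $O(k)$ \cite{HDMR}. Stable schemes are available for halfspaces and for classes of finite Littlestone dimension \cite{StableL}, but they can require size $\Omega(d^2)$ \cite{BCIM}. For a general VC class, these results leave the dependence on $n$ logarithmic. The same holds for a general real-valued class.

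\paragraph{Main Result.}
We show that uniform convergence alone reduces this dependence to $\log^* n$ (Theorem~\ref{thm:main}). The learner outputs a finite mixture of hypotheses. On every data set, its largest training loss is within a prescribed tolerance of the optimum. Controlling the largest loss is the substance of the result. A nearly optimal \emph{average} loss, to fixed accuracy, can be obtained from a subsample of constant size. The fast-rate CMI bound needs essentially every example to be fitted.

We do not prove the conjectured $O(d)$ bound. For VC classes our bound is $O(d^3(d^*)^4\log^* n)$, and $d^*$ can be exponential in $d$. The gain is in the dependence on $n$ and in the generality of the setting.

\paragraph{Overview of Techniques.}
We first use hypercontractivity to reduce the problem to an agreement problem. It suffices that a procedure seeing a random half of the data has probability $e^{-c}$ of producing a good hypothesis in a way that is insensitive to which half it saw. We may therefore give that procedure $O(c)$ bits of advice depending arbitrarily on the data. Hypercontractivity has been used in a related way to study common randomness over erasure channels \cite{GR}.

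By the minimax and dual sampling argument of Moran and Yehudayoff \cite{MY}, it is then enough to fit any prescribed short list of training examples. Naming one of them directly takes $\log n$ bits. Instead, we maintain a region that contains it, and produce a hypothesis that fits all but polylogarithmically many of the training examples in that region. Either the prescribed example is fitted, or its region shrinks exponentially. Training on the mistakes of earlier hypotheses goes back to \cite{Schapire,Simon}, and iterated logarithmic reductions are familiar from private learning \cite{BNS}.

The main technical step handles several regions of very different sizes at once. It uses the exponential mechanism \cite{MT} together with subsampling, whose stabilizing effect is well known in differential privacy \cite{KLNRS}.

\section{Preliminaries}
Let $\cH$ be a nonempty hypothesis class, $\Z$ a space of examples, and $\ell:\cH\times\Z\to[0,1]$ a loss. A \emph{mixture} is a finitely supported distribution on $\cH$. We write $\Delta$ for the set of mixtures and put $\ell(f,\zeta)=\E_{h\sim f}\ell(h,\zeta)$. For a distribution $\nu$ on examples, $\ell(f,\nu)$ is the expected loss. For a data set $z\in\Z^n$, let
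\[
\opt(z)=\inf_{f\in\Delta}\max_{i\le n}\ell(f,z_i).
\]

\subsection{CMI}
\begin{definition}[Conditional Mutual Information \cite{SZ}]
Given a supersample $\tilde z\in\Z^{n\times\{0,1\}}$ and a uniform $\sigma\in\{0,1\}^n$, let $\tilde z_\sigma=(\tilde z_{i,\sigma_i})_{i\le n}$. The worst-case CMI of a randomized algorithm $A$ is
\[
\CMI(A)=\sup_{\tilde z} I(A(\tilde z_\sigma);\sigma).
\]
The supremum is over all supersamples, realizable or not.
\end{definition}
This quantity upper bounds both the distributional CMI and the evaluated CMI. On each input, all our algorithms have finitely supported output. Measurability therefore plays no role in the CMI bounds, and we assume it when we speak of risk.

\subsection{Generalization from CMI}
If a learner has zero training loss for some $[0,1]$-valued loss, then its expected risk on i.i.d.\ data is at most
\begin{equation}\label{eq:gen}
\CMI(A)/(n\ln 2).
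\end{equation}
See \cite{SZ} and \cite[Eq.~(2)]{HDMR}.

\subsection{Uniform convergence}
For $\varepsilon\in(0,1)$, let $m(\varepsilon)$ and $t(\varepsilon)$ be the least positive integers $m,t$ such that, for every finitely supported distribution $\nu$ on $\Z$ and every $f\in\Delta$,
\begin{align}
\E_{\zeta_1,\dots,\zeta_m\sim\nu}\ \sup_{h\in\cH}\Big|\frac1m\sum_{u\le m}\ell(h,\zeta_u)-\ell(h,\nu)\Big|&\le\varepsilon,\label{eq:primal}\\
\E_{h_1,\dots,h_t\sim f}\ \sup_{\zeta\in\Z}\Big|\frac1t\sum_{s\le t}\ell(h_s,\zeta)-\ell(f,\zeta)\Big|&\le\varepsilon,\label{eq:dual}
\end{align}
where the draws are independent. Both statements extend to mixtures. In \eqref{eq:primal}, the supremum may be taken over $\Delta$ by linearity. In \eqref{eq:dual}, the $h_s$ may be replaced by i.i.d.\ mixtures $f_s$ from a finitely supported distribution with mean $f$: draw $h_s\sim f_s$ and apply Jensen's inequality.

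If the loss class $\{\ell(h,\cdot):h\in\cH\}$ has finite fat-shattering dimension at every scale, then $m(\varepsilon)<\infty$ for all $\varepsilon$ \cite{ABCH}. The dual class then has the same property, so $t(\varepsilon)<\infty$ as well. This is Assouad's argument \cite{Assouad}; see also \cite{HKS}. If $\lceil1/\gamma\rceil2^k$ hypotheses are $\gamma$-shattered by examples, then $2^k$ of them have witnesses within $\gamma/2$ of a common value. Indexing these by the subsets of $[k]$ exhibits $k$ examples that are $\gamma/2$-shattered.

For the 0-1 loss of a binary class with VC-dimension at most $d\ge1$ and dual VC-dimension at most $d^*\ge1$, chaining gives $m(\varepsilon)=O(d/\varepsilon^2)$ and $t(\varepsilon)=O(d^*/\varepsilon^2)$ \cite{Talagrand}. One can always take $d^*<2^{d+1}$ \cite{Assouad}.

\subsection{Our Contributions}
\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\varepsilon\in(0,1)$, and suppose that $m=m(\varepsilon)$ and $t=t(\varepsilon)$ are finite. For every $n\ge2$ there is a randomized algorithm $A:\Z^n\to\Delta$ with
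\[
\CMI(A)\le C\,\frac{m^3t^4}{\varepsilon}\,\log^* n
\]
such that, for every $z\in\Z^n$, with probability one,
\[
\max_{i\le n}\ell(A(z),z_i)\le\opt(z)+11\varepsilon .
\]
\end{theorem}

\begin{corollary}\label{cor}
For every $n\ge2$, the following learners exist.
\begin{enumerate}
\item[(a)] \emph{VC classes.} A binary class has a learner with CMI $O(d^3(d^*)^4\log^*n)$ that is consistent on every realizable data set.
\item[(b)] \emph{Margins.} For $\gamma\in(0,1/2]$, a binary class has a learner with CMI $O(d^3(d^*)^4\gamma^{-15}\log^*n)$ that is consistent whenever some mixture errs with probability at most $1/2-\gamma$ at each training example.
\item[(c)] \emph{Regression.} Let $\cH\subseteq[0,1]^{\mathcal X}$ have finite fat-shattering dimension at every scale, and let $\alpha\in(0,1)$. There is a learner with CMI $O_{\cH,\alpha}(\log^*n)$ whose output $\hat h$ satisfies, on every data set with labels in $[0,1]$,
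\[
\max_i|\hat h(x_i)-y_i|\le\inf_{h\in\cH}\max_i|h(x_i)-y_i|+\alpha .
\]
\end{enumerate}
\end{corollary}
By \eqref{eq:gen}, CMI thus certifies the rate $O(\log^* n/n)$ in each setting. In (c), this is the expected probability of a residual larger than $\eta+\alpha$, when some $h\in\cH$ has residual at most $\eta$ almost surely.

\subsection{Notation}
Information is measured in nats. The number $\log^*n$ counts the applications of $\log_2$ needed to bring $n$ to at most $1$. For $B\subseteq[n]$, let $z_B=(z_i)_{i\in B}$, $B-i=B\setminus\{i\}$ and $B+i=B\cup\{i\}$. A \emph{$p$-subset} contains each index independently with probability $p$. We write $u_+=\max\{u,0\}$ and
\[
\Hel^2(P,Q)=\sum_o\big(\sqrt{P(o)}-\sqrt{Q(o)}\big)^2 .
\]
This quantity is jointly convex and does not increase under post-processing. The expectations of a $[0,1]$-valued function under $P$ and $Q$ differ by at most $\Hel(P,Q)$.

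\section{Our Approach}
This section defines the learner and explains the role of each part.

\subsection{The learner}
Put
\[
J=\log^*n,\quad K=mt,\quad \kappa=260mK,\quad R=\lceil 8mJ/\varepsilon\rceil,\quad I_0=52Rt^2\kappa,\quad \rho=1-2^{-1/t}\ge\frac1{2t}.
\]
The scales, size bounds and subsampling rates are
\[
\lambda_1=\frac{4I_0}{\varepsilon},\qquad \lambda_{a+1}=e^{\lambda_a/5},\qquad N_{a-1}=\lambda_a^5,\qquad p_a=\Big(\frac{\varepsilon}{8K\lambda_a^2}\Big)^2\qquad(a\ge1).
\]
Thus $\lambda_a=\ln N_a$ for $a\ge1$. Since $\lambda_1\ge10^5m^3t^3/\varepsilon^2$, we have $p_a^{-1}\le\lambda_a^5$, $\lambda_{a+1}\ge\lambda_a^6$, and $\lambda_{a+1}/10\ge e^{\lambda_a/10}$. It follows by induction that
\begin{equation}\label{eq:scales}
\prod_{1\le b<a}p_b^{-1}\le\lambda_a,\qquad \sum_{1\le b\le a}\lambda_b^4\le2\lambda_a^4,\qquad N_J>mn .
\end{equation}

Both subroutines use a loss level $\eta$. For each finite $L\subseteq\Z$, fix a mixture $f_L$ with loss at most $\eta$ at every example of $L$ if one exists, and an arbitrary mixture otherwise. Define
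\[
\psi_a(u)=\min\big\{1,\ \exp\big(\lambda_a(u-\eta-3\varepsilon)/\varepsilon\big)\big\}.
\]

\begin{algo}[\textsc{Draw}]
The input is a finite set $L$ of examples and disjoint index sets $P_1,\dots,P_q$, with their examples and with levels $1\le a_1<\dots<a_q$. The sets may be empty.
\begin{enumerate}
\item If $q=0$, return $f_L$. Otherwise put $P=P_1$ and $a=a_1$.
\item A \emph{key} is either a list of $t$ blocks, each in $P^m$, or the empty key, whose blocks are empty. To \emph{continue} with a key, add the examples of a uniformly random block to $L$, retain each index of $P_2,\dots,P_q$ independently with probability $p_a$, and call \textsc{Draw} on these $q-1$ sets.
\item Let $e(Y,\zeta)$ be the expected loss at $\zeta$ of the result of continuing with the key $Y$. Put
\[
s(Y)=\frac1{\lambda_a}\sum_{i\in P}\psi_a(e(Y,z_i)),\qquad w(Y)=\exp\big(-\min\{s(Y),2K\lambda_a\}\big).
\]
\item Sample $Y$ with probability proportional to $w(Y)$, continue with it, and return the result.
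\end{enumerate}
\end{algo}

\begin{algo}[\textsc{Chase}]
The input is $z_B$. The algorithm interacts with an advisor. Initially $L=\emptyset$, and each $u\in[m]$ has a region $V_u=\Z$ and a level $a(u)=J$. Perform at most $R$ rounds of the following steps, and return the last $g$.
\begin{enumerate}
\item Assign to $i\in B$ the least positive level $a(u)$ for which $z_i\in V_u$, if there is one. For each positive value among $a(1),\dots,a(m)$, form the set of indices assigned that level.
\item Call \textsc{Draw} independently $t$ times on $L$ and these sets. Let $g$ be the average of the results, and put $D=\{\zeta:\ell(g,\zeta)>\eta+6\varepsilon\}$.
\item The advisor either stops the algorithm or supplies a set $U\subseteq\{u:a(u)\ge1\}$.
\item For each $u\in U$, replace $V_u$ by $V_u\cap D$ and lower $a(u)$ by one. If $a(u)$ becomes $0$, the advisor names an index, whose example is added to $L$.
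\end{enumerate}
\end{algo}

The \emph{blind advisor} chooses uniformly among the at most $2^m+1$ replies in step 3. In step 4 it names a uniform element of $\{i\in B:z_i\in V_u\}$, or nothing if this set is empty.

\begin{algo}[The learner $A$]\label{algo:A}
First define a distribution $Q_{z_B}$ on mixtures by the following experiment.
\begin{enumerate}
\item Choose $\eta$ uniformly from $\{\varepsilon,2\varepsilon,\dots,(\lfloor1/\varepsilon\rfloor+1)\varepsilon\}$.
\item Draw independent $\rho$-subsets $B_1,\dots,B_t$ of $[n]$, conditioned on their union being $B$.
\item Run \textsc{Chase} with the blind advisor on each $z_{B_s}$, and average the $t$ results.
\end{enumerate}
For a $\frac12$-subset $B$, put
\begin{equation}\label{eq:omega}
\omega_z(f)=\Big(\E_B\sqrt{Q_{z_B}(f)}\Big)^2 .
\end{equation}
The learner samples $f$ with probability proportional to $\omega_z(f)$ from the set
\[
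G_z=\{f\in\Delta:\max_i\ell(f,z_i)\le\opt(z)+11\varepsilon\}.
\]
\end{algo}

\subsection{Proof Overview}
\paragraph{Agreement.}
The loss guarantee holds by construction, provided $\omega_z(G_z)>0$. Section~\ref{sec:red} shows that a uniform bound $\omega_z(G_z)\ge e^{-c}$ gives $\CMI(A)\le3c$.

\paragraph{Sets of different sizes.}
An exponential mechanism over all keys of a large set is too inaccurate for a much smaller set. \textsc{Draw} therefore commits to a key for the smallest set first, scoring it by the expected outcome of the remaining steps. Those steps see only sparse subsamples of the larger sets. Consequently, the score barely depends on any one of their examples. A set of size less than $N_a$ is left with at most $(\ln N_a)^4$ poorly fitted examples, whatever the sizes of the larger sets.

\paragraph{An informed advisor.}
In the analysis we use an advisor who knows $z$ and wants $m$ particular examples to be fitted. Each poorly fitted example moves down one level, so $O(mJ)$ successful rounds suffice. The blind advisor imitates this advisor with probability exponentially small in the number of rounds. Averaging $t$ suitably advised runs produces a member of $G_z$.

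\section{Reduction to agreement}\label{sec:red}
The first lemma applies to any family of finitely supported distributions $Q_{z_B}$.

\begin{lemma}\label{lem:agree}
Define $\omega_z$ by \eqref{eq:omega}. If $\P(A(z)=f)\le e^c\omega_z(f)$ for all $z$ and $f$, then $\CMI(A)\le3c$.
\end{lemma}
\begin{proof}
Fix a supersample, and let $\bar Q(f)=\E_{\sigma,B}Q_{(\tilde z_\sigma)_B}(f)$. For a fixed $f$, put
\[
v_B(\sigma)=\sqrt{Q_{(\tilde z_\sigma)_B}(f)},\qquad v=\E_Bv_B .
\]
The function $v_B$ depends only on the coordinates in $B$. Its Fourier coefficient $\hat v_B(T)$ therefore vanishes unless $T\subseteq B$, an event of probability $2^{-|T|}$. By Cauchy--Schwarz,
$\hat v(T)^2\le2^{-|T|}\E_B\hat v_B(T)^2$.
The $(2,3)$-hypercontractive inequality \cite{Bonami} states that $\|v\|_3^2\le\sum_T2^{|T|}\hat v(T)^2$. With Parseval's identity, this gives $\|v\|_3^2\le\bar Q(f)$, that is,
\[
\E_\sigma\,\omega_{\tilde z_\sigma}(f)^{3/2}\le\bar Q(f)^{3/2}.
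\]
Let $P_\sigma$ be the law of $A(\tilde z_\sigma)$. By Jensen's inequality,
\[
I(A(\tilde z_\sigma);\sigma)\le\E_\sigma\mathrm{KL}(P_\sigma\|\bar Q)
\le2\ln\sum_{f:\bar Q(f)>0}\frac{\E_\sigma P_\sigma(f)^{3/2}}{\bar Q(f)^{1/2}}
\le2\ln e^{3c/2}=3c.\qedhere
\]
\end{proof}

We will obtain the required agreement from a mutual information bound.

\begin{lemma}\label{lem:mass}
Let $X,F$ be finitely supported random variables with $I(F;X)\le I$, where $I>0$. If $\P(F\in G)\ge1/2$, then
\[
\sum_{f\in G}\Big(\E_X\sqrt{\P(F=f\mid X)}\Big)^2\ge\tfrac14e^{-4I}.
\]
\end{lemma}
\begin{proof}
Let $\iota(f)\ge0$ be the divergence of the law of $X$ given $F=f$ from the law of $X$. Bayes' rule and Jensen's inequality give
\[
\E_X\sqrt{\P(f\mid X)}=\sqrt{\P(f)}\ \E\Big[\sqrt{\P(f)/\P(f\mid X)}\ \Big|\ F=f\Big]\ge\sqrt{\P(f)}\,e^{-\iota(f)/2}.
\]
Since $\E\,\iota(F)\le I$, the event $\{F\in G,\ \iota(F)\le4I\}$ has probability at least $1/4$. Square and sum over this event.
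\end{proof}

\section{Sensitivity to deletions}
Fix a data set, and consider a randomized procedure $M$ whose input is a subset $B$ of a given set of indices. We say that $M$ has \emph{sensitivity at most $k$} if, for every such $B$,
\[
\sum_{i\in B}\Hel^2\big(M(B),M(B-i)\big)\le k .
\]
By convexity, averaging over random coins that are independent of $B$ preserves this bound. The next lemma is a form of the Hellinger chain rule \cite{Jayram,FHQR}. We include a proof.

\begin{lemma}\label{lem:chain}
Suppose that a procedure has at most $r$ steps, and that each step has sensitivity at most $k$ for every fixed history. Then its transcript has sensitivity at most $13rk$.
\end{lemma}
\begin{proof}
Let $P,Q$ be two laws of transcripts. Let $h_s$ be the squared Hellinger distance between their kernels $P_s,Q_s$ at the history preceding step $s$, and put $\bar h=\E_P\sum_sh_s$. We show that $\Hel^2(P,Q)\le13\bar h$. Summing over the deleted index then proves the lemma.

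Under $P$, let $X_s=\sqrt{Q_s(o_s)/P_s(o_s)}$, where $o_s$ is the outcome of step $s$. Conditionally on the past, $1-X_s$ has mean $h_s/2$ and second moment at most $h_s$. Put
\[
V=\sum_s(1-X_s)^2,\qquad T=\sum_sh_s/2,\qquad W=\sum_s(1-X_s)-T .
\]
Then $\E V\le\bar h$, $\E W=0$ and $\E W^2\le\bar h$. We claim that
\[
\prod_sX_s\ge1-W-T-5V-W^2 .
\]
If $V\le1/4$, this follows from $\ln x\ge-(1-x)-(1-x)^2$ for $x\ge1/2$. If $V>1/4$, the right side is negative, because $1-W-W^2\le5/4$. Taking expectations gives $1-\Hel^2(P,Q)/2\ge1-13\bar h/2$.
\end{proof}

\begin{lemma}\label{lem:mi}
Let $B$ be the union of a fixed set and a $\rho$-subset. If $M$ has sensitivity at most $k$, then $I(M(B);B)\le2k/\rho$.
\end{lemma}
\begin{proof}
Consider a Bernoulli$(\rho)$ input with output laws $P_0,P_1$. Bounding KL divergence by $\chi^2$ divergence shows that the mutual information is at most
\[
\rho(1-\rho)\sum\frac{(P_1-P_0)^2}{\rho P_1+(1-\rho)P_0}\le\sum\frac{(P_1-P_0)^2}{P_1+P_0}\le2\Hel^2(P_0,P_1).
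\]
The membership indicators $\xi_i$ of $B$ are independent, so
\[
I(M(B);B)\le\sum_iI(M(B);\xi_i\mid\xi_{-i})\le2\sum_i\E\,\Hel^2(M(B+i),M(B-i)).
\]
Each distance is independent of $\xi_i$, and $\E\xi_i\ge\rho$. The last expression is therefore at most $2k/\rho$.
\end{proof}

\section{Guarantees on a single draw}
In this section and the next, fix $z\in\Z^n$ and $\eta>\opt(z)$. All sets $L$ consist of examples of $z$, so $f_L$ has loss at most $\eta$ on $L$.

Fix disjoint sets $S_1,\dots,S_q\subseteq[n]$ with $q\le m$ and $|S_j|<N_{a_j}$. We regard \textsc{Draw} as a procedure with input $B$ by taking $P_j=S_j\cap B$.

\subsection{Sensitivity}
\begin{lemma}\label{lem:sens}
\textsc{Draw} has sensitivity at most $\kappa$. This remains true after conditioning on any of the subsampling coins used in its execution.
\end{lemma}
\begin{proof}
Use one coin for each index and each step, and fix all these coins. The scores are still defined as expectations over fresh coins. By Lemma~\ref{lem:chain} and convexity, it suffices to show that the choice of one key has sensitivity at most $20K$.

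Let $w_i$ be the weights after deleting $i$, with weight zero on keys that contain $i$. For nonzero vectors, $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$. Applied to the square roots of the weights, this bounds the sensitivity by
\begin{equation}\label{eq:weights}
4\,\E_Y\sum_i\Big(1-\sqrt{w_i(Y)/w(Y)}\Big)^2,
\end{equation}
where $Y$ is sampled proportionally to $w$. Fix $Y$. Its own indices contribute at most $K$ to the sum. For any other index, let $\delta_i$ be the change in the capped score $\min\{s(Y),2K\lambda_a\}$. The contribution of $i$ is at most $\delta_i^2$ whenever $|\delta_i|\le1$.

\emph{Indices of the current set $P$.} Deleting such an index removes one summand of $s(Y)$ and does not alter $e(Y,\cdot)$. Each summand is at most $1/\lambda_a\le1$, and the capped score can change only if $s(Y)\le2K\lambda_a+1$. Hence
\[
\sum_{i}\delta_i^2\le(2K\lambda_a+1)/\lambda_a\le3K .
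\]

\emph{Indices of the later sets.} Write $p=p_a$. For fixed $\zeta$, we have $e(Y,\zeta)=\E\phi(\xi)$, where $\xi$ consists of the Bernoulli$(p)$ retention indicators and $0\le\phi\le1$. Deleting $i$ replaces this by $\E[\phi\mid\xi_i=0]$. The difference is
\[
r_i(\zeta)=\mathrm{Cov}(\phi,\xi_i)/(1-p).
\]
Thus $|r_i(\zeta)|\le p$, and Bessel's inequality gives $\sum_ir_i(\zeta)^2\le p$.

The function $\ln\psi_a$ is $\beta$-Lipschitz with $\beta=\lambda_a/\varepsilon$, and $\beta p\le1/2$. A deletion therefore leaves the score at least $s(Y)/2$. So the capped score can change only if $0<s(Y)\le4K\lambda_a$. In that case, let $\pi$ be the distribution on $P$ with $\pi(j)$ proportional to $\psi_a(e(Y,z_j))$. Then
\[
|\delta_i|\le2\beta s(Y)\,\E_{j\sim\pi}|r_i(z_j)|,
\qquad\text{so}\qquad
\sum_i\delta_i^2\le(8\beta K\lambda_a)^2p=1 .
\]
Altogether, \eqref{eq:weights} is at most $4(K+3K+1)\le20K$.
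\end{proof}

\subsection{Number of poorly fitted examples}
\begin{lemma}\label{lem:acc}
Every output of \textsc{Draw} has loss at most $\eta$ on $L$. If $e_B(\zeta)$ denotes its expected loss at $\zeta$, then for each $j$,
\[
\big|\{i\in P_j:e_B(z_i)>\eta+4\varepsilon\}\big|\le\lambda_{a_j}^4 .
\]
\end{lemma}
\begin{proof}
The first assertion holds because $L$ only grows. For the second, put $a=a_j$ and $\theta=\eta+3\varepsilon$. Consider step $j$, and let $P\subseteq P_j$ be the set of indices that survived the earlier subsampling.

\emph{Some key has score at most one.} This is immediate if $P$ is empty. Otherwise, for a block $y\in P^m$, let $f^y$ be the mean output obtained after adding that block to $L$. This mixture has loss at most $\eta$ on the examples of $y$. By \eqref{eq:primal}, every distribution $\nu$ on the examples of $P$ admits a block $y$ with $\ell(f^y,\nu)\le\eta+\varepsilon$. The minimax theorem gives a distribution on blocks with $\E_y\ell(f^y,z_i)\le\eta+\varepsilon$ for all $i\in P$. By \eqref{eq:dual}, some key $Y$ then satisfies $e(Y,z_i)\le\eta+2\varepsilon$ for all $i\in P$. Its values of $\psi_a$ are at most $1/N_a$, so $s(Y)\le1$.

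\emph{Surviving indices.} There are at most $2N_a^K$ keys, and their total weight is at least $1/e$. A key that reaches the cap has weight $N_a^{-2K}$. Such a key is therefore chosen with probability at most $2e/N_a$. Since $(u-\theta)_+^2\le\psi_a(u)$ on $[0,1]$,
\[
\E_Y\sum_{i\in P}(e(Y,z_i)-\theta)_+^2\le2K\lambda_a^2+2e\le8K\lambda_a^2=:\Gamma .
\]
Let $\xi$ denote the subsampling coins used before step $j$, and let $e_B^\xi$ be the expected loss given $\xi$. The set $P$ is determined by $\xi$, so convexity gives
$\sum_{i\in P}(e_B^\xi(z_i)-\theta)_+^2\le\Gamma$.

\emph{All indices.} Lemma~\ref{lem:sens} gives $\sum_i(e_B^\xi(z_i)-e_{B-i}^\xi(z_i))^2\le\kappa$. Hence
\[
\sum_{i\in P}(e_{B-i}^\xi(z_i)-\theta)_+^2\le2\Gamma+2\kappa .
\]
The run on $B-i$ does not use the coins of $i$. By \eqref{eq:scales}, those coins let $i$ survive with probability at least $1/\lambda_a$. Taking expectations and using convexity,
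\[
\sum_{i\in P_j}(e_{B-i}(z_i)-\theta)_+^2\le\lambda_a(2\Gamma+2\kappa).
\]
A second application of Lemma~\ref{lem:sens} gives
\[
\sum_{i\in P_j}(e_B(z_i)-\theta)_+^2\le\lambda_a(4\Gamma+6\kappa)\le1600\,mK\lambda_a^3\le\varepsilon^2\lambda_a^4 .
\]
Each index counted in the lemma contributes more than $\varepsilon^2$ to this sum.
\end{proof}

\section{Fitting a prescribed list of examples}
Fix a target list $y=(y_1,\dots,y_m)\in[n]^m$. For $V\subseteq\Z$, write $\#V=|\{i\in[n]:z_i\in V\}|$.

The \emph{informed advisor} computes $U=\{u:z_{y_u}\in D\}$ in each round. If $U$ is empty, it stops. Otherwise it supplies $U$ if
\begin{equation}\label{eq:check}
\#(V_u\cap D)<N_{a(u)-1}/m\qquad\text{for every }u\in U,
\end{equation}
and it supplies the empty set if \eqref{eq:check} fails. When $a(u)$ reaches $0$, it names $y_u$. From then on $z_{y_u}\in L$, so $u$ never again belongs to $U$.

The advisor's replies depend on $z$, $y$ and the history, but not otherwise on $B$. By \eqref{eq:scales} and \eqref{eq:check}, it maintains
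\begin{equation}\label{eq:inv}
z_{y_u}\in V_u\quad\text{and}\quad\#V_u<N_{a(u)}/m\qquad\text{for all }u\in[m].
\end{equation}

\begin{lemma}\label{lem:chase}
Let $B$ be a $\rho$-subset conditioned to contain $y_1,\dots,y_m$. Run \textsc{Chase} on $z_B$ with the informed advisor. Let $g_y$ be the output and $\tau$ the transcript of all mixtures drawn and all advice.
\begin{enumerate}
\item[(a)] $I(\tau;B)\le I_0$.
\item[(b)] With probability at least $1-\varepsilon$, we have $\ell(g_y,z_{y_u})\le\eta+6\varepsilon$ for all $u$.
\item[(c)] For every such $B$, the probability of any output with the blind advisor is at least $\delta=2^{-(m+1)R}N_0^{-m}$ times its probability with the informed advisor.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix a history. The sets passed to \textsc{Draw} are the intersections of $B$ with at most $m$ fixed disjoint sets. By \eqref{eq:inv}, the set of level $a$ has fewer than $N_a$ elements. So each of the at most $Rt$ draws has sensitivity at most $\kappa$, and the advice is determined by the history. Lemmas~\ref{lem:chain} and~\ref{lem:mi} give
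\[
I(\tau;B)\le26Rt\kappa/\rho\le I_0 .
\]

(b) Call a round \emph{accurate} if $|\ell(g,\zeta)-e_B(\zeta)|\le2\varepsilon$ for all $\zeta$. By \eqref{eq:dual} and Markov's inequality, this has probability at least $1/2$ given $B$ and the past. An index $i\in B$ with $z_i\in V_u$ and $a(u)\ge1$ is assigned a level at most $a(u)$. In an accurate round, Lemma~\ref{lem:acc} and \eqref{eq:scales} therefore imply
\begin{equation}\label{eq:few}
|\{i\in B:z_i\in V_u\cap D\}|\le2\lambda_{a(u)}^4
\end{equation}
for every $u$ with $a(u)\ge1$.

Let $\mathcal E$ be the event that, for some round and some such $u$, inequality \eqref{eq:few} holds although $\#(V_u\cap D)\ge\lambda_{a(u)}^5/m$. This event is determined by $(\tau,B)$. If $\tau$ and $B$ were independent, the left side of \eqref{eq:few} for such a set would dominate a binomial variable with mean at least
\[
\rho\lambda_{a(u)}^5/m\ge4\lambda_{a(u)}^4 .
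\]
The Chernoff bound and a union bound would then give $\mathcal E$ probability at most $Rm\,e^{-\lambda_1^4/2}\le e^{-\lambda_1}$. Applying the data processing inequality to the indicator of $\mathcal E$, we obtain under the actual law
\[
\P(\mathcal E)\le\frac{I(\tau;B)+\ln2}{\lambda_1}\le\frac\varepsilon2 .
\]

Outside $\mathcal E$, every accurate round either stops or satisfies \eqref{eq:check} and lowers $\sum_ua(u)$. Thus $mJ+1$ accurate rounds force a stop. Count all rounds after the end of the run as accurate. The expected wait for $mJ+1$ accurate rounds is then at most $2(mJ+1)\le4mJ$, so it exceeds $R$ with probability at most $\varepsilon/2$. When the advisor stops, no target example lies in $D$.

(c) The blind advisor matches each of the at most $R$ replies with probability at least $2^{-(m+1)}$. By \eqref{eq:inv} and $y_u\in B$, it matches each of the at most $m$ names with probability at least $1/N_0$. Given the same history, the draws have the same law under both advisors.
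\end{proof}

\section{Proof of the Main Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $z$, and let $\eta$ be the grid value in $(\opt(z),\opt(z)+\varepsilon]$. The experiment in Algorithm~\ref{algo:A} chooses it with probability at least $\varepsilon/2$.

Let $\nu$ be any distribution on the examples of $z$. By \eqref{eq:primal}, some list $y\in[n]^m$ approximates $\ell(f,\nu)$ to within $\varepsilon$, simultaneously for all mixtures $f$. Lemma~\ref{lem:chase}(b) then gives $\E\,\ell(g_y,\nu)\le\eta+8\varepsilon$. By the minimax theorem, there is a distribution on lists for which
\[
\E\,\ell(g_y,z_i)\le\eta+8\varepsilon\qquad\text{for every }i\in[n].
\]
Draw $t$ lists independently from this distribution. For each list, perform an independent run as in Lemma~\ref{lem:chase}, and let $F$ be the average of the outputs. By \eqref{eq:dual}, with probability at least $1/2$ all training losses of $F$ are at most $\eta+10\varepsilon$. In that case $F\in G_z$. Fix lists $y^1,\dots,y^t$ for which this has conditional probability at least $1/2$.

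Let $\mathbf B=(B_1,\dots,B_t)$ be the subsets used in these runs. Write $\E^*$ for expectation under their law, in which $B_s$ is conditioned to contain $y^s$. Let $P_{\mathbf B}$ be the law of $F$ given $\mathbf B$. The runs are independent, so $I(F;\mathbf B)\le tI_0$ by Lemma~\ref{lem:chase}(a). Lemma~\ref{lem:mass} yields
\begin{equation}\label{eq:planted}
\sum_{f\in G_z}\Big(\E^*\sqrt{P_{\mathbf B}(f)}\Big)^2\ge\tfrac14e^{-4tI_0}.
\end{equation}

Now let $B_1,\dots,B_t$ be unconditioned independent $\rho$-subsets. Their union $B$ is a $\frac12$-subset. Let $Q^\eta_{\mathbf B}$ be the law of the average of $t$ blind runs at the fixed level $\eta$. Then
\[
Q_{z_B}(f)\ge\frac\varepsilon2\,\E\big[Q^\eta_{\mathbf B}(f)\mid B\big].
\]
With probability at least $\rho^{mt}$, each $B_s$ contains $y^s$. On that event, Lemma~\ref{lem:chase}(c) gives $Q^\eta_{\mathbf B}\ge\delta^tP_{\mathbf B}$. By concavity of the square root,
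\[
\sqrt{\omega_z(f)}\ge\sqrt{\varepsilon/2}\ \E\sqrt{Q^\eta_{\mathbf B}(f)}\ge\sqrt{\varepsilon/2}\ \rho^{mt}\delta^{t/2}\,\E^*\sqrt{P_{\mathbf B}(f)} .
\]
Together with \eqref{eq:planted}, this gives $\omega_z(G_z)\ge e^{-c}$, where
\[
c=4tI_0+\ln(8/\varepsilon)+2mt\ln(2t)+t(m+1)R\ln2+5mt\ln\lambda_1
=O\Big(\frac{m^3t^4}{\varepsilon}\log^*n\Big).
\]
Hence $A$ is well defined, always returns a member of $G_z$, and satisfies $\P(A(z)=f)\le e^c\omega_z(f)$. Lemma~\ref{lem:agree} gives $\CMI(A)\le3c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Post-processing does not increase CMI.

For (b), use the 0-1 loss and $\varepsilon=\gamma/12$, so that $m=O(d/\gamma^2)$ and $t=O(d^*/\gamma^2)$. If $\opt(z)\le1/2-\gamma$, the output mixture errs with probability less than $1/2$ at each training example. Its weighted majority vote is therefore consistent. Part (a) is the case $\gamma=1/2$.

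For (c), use $\ell(h,(x,y))=|h(x)-y|$ and $\varepsilon=\alpha/11$. The loss is Lipschitz, so the loss class inherits uniform convergence from $\cH$, and $m$ and $t$ are finite. Return $\hat h(x)=\E_{h\sim A(z)}h(x)$. By convexity, $|\hat h(x_i)-y_i|\le\ell(A(z),z_i)$ for each $i$.
\end{proof}

\section{Conclusions}
Every bounded loss class with uniform convergence has a learner that fits all training examples, up to a fixed tolerance above the optimum, while its whole output hypothesis has CMI $O(\log^*n)$. This includes VC classes, margin classes and real-valued regression.

Two questions are not answered here. The first is whether the factor $\log^*n$, which counts the levels in \textsc{Chase}, can be removed for all real-valued classes with finite fat-shattering dimensions. The second is the conjecture of Steinke and Zakynthinou for improper learners. Reaching $O(d)$ would also require avoiding the dual sampling bound \eqref{eq:dual}.

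\end{document}
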